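# Patient Criminal Groups Can Keep the Peace by Rotating Property Rights: A Square-Root Threshold in a Model of Urban Drug Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Campana, Giovannetti, Pin and Rozzi (2025) model organized crime groups (OCGs) that visit a city at rate $\eta$, pay $c$ for each violent collision, and cannot defend an area they have left. They solve the model for three OCGs that maximize the return on the current trip. We study $N$ OCGs and $N$ areas with distinct revenues, when OCGs have perfect recall and maximize long-run average payoffs. An equilibrium with zero long-run violence exists if $\eta\ge\sqrt{G/c}+K$, and none exists if $\eta\le\sqrt{G/c}-K$. Here $G$ is the Gini mean difference of the revenues, and $K$ depends only on the revenues. This peace rotates territories. Permanent property rights are harder to sustain: for large $\eta$, they are an equilibrium if a second inequality index is below $c$, and not if it is above. We then let $\eta\to\infty$ with $c\eta^2$ fixed above the smallest revenue gap. For generic $c\eta^2$, we compute violence, concentration and streaks in the equilibria that are best for the OCGs. If colliding OCGs recognize each other, we also compute the least violence compatible with equilibrium.

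**Keywords:** Criminal property rights | Tacit collusion | Territorial violence | Private monitoring | Dynamic games

## 1 Introduction

Illegal markets have no courts, so any division of territory has to enforce itself (Schelling, 1971). This is especially hard in what Hirshleifer (1995) calls amorphy, where resources are used but cannot be held. Campana, Giovannetti, Pin and Rozzi (2025), henceforth CGPR, propose that property rights arise there from frequent use: an OCG avoids an area that it expects to find occupied. With three OCGs and revenues $u_1>u_2>u_3$, they obtain a peaceful partition when $\eta>(u_1-u_3)/c$. At intermediate activity, the best area is violent and the middle one stays under control. They examine larger cities by simulation.

Their OCGs rank areas by the return on the current trip. A long-lived organization also values the future use of an area that it seizes, and it can keep a tacit agreement or punish a breach. In this paper, we ask when such organizations can live without violence. We keep CGPR's technology, take any number $N$ of OCGs and areas, and allow all history-dependent strategies. Payoffs are long-run averages, and there are no messages or transfers.

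Our main result is that the critical activity level for peace is $\sqrt{G/c}$, up to an additive constant that depends only on the revenues. Here $G$ is the average revenue gap between two areas. Above this level, OCGs can rotate territories with vanishing violence. Below it, every equilibrium is violent. Patience thus lowers the threshold from order $1/c$ to order $1/\sqrt c$, but does not remove it.

Patience has the opposite effect on permanent property rights. If revenues are sufficiently unequal, no activity level sustains a fixed partition, and we find the sharp condition for large $\eta$. In a high-activity limit, we also describe the most profitable equilibria and, when colliding OCGs recognize each other, the least equilibrium violence.

Our work builds on the literature on appropriation without institutions, where efficiency is debated (Hafer, 2006; Piccione and Rubinstein, 2007). For the present model, we locate the activity level at which a partition becomes efficient to within one unit, for every $N$. Castillo and Kronick (2020) study how seizures and short-sighted leaders undermine peace between traffickers. Our obstacle to peace persists among perfectly patient OCGs and comes from unobserved departures. The search technology is close to the parking model of Hanaki, Kirman and Marsili (2011).

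Our enforcement scheme combines known ideas: turn-taking (Lau and Mui, 2012), finite punishments under average payoffs (Aumann and Shapley, 1994), statistical reviews (Radner, 1986), monitoring through one's own payoff (Lehrer, 1992), and contagion (Kandori, 1992). It needs its own proof, since games with hidden states need not have limit equilibrium payoffs (Renault and Ziliotto, 2020). The main new ingredient is an accounting of occupation and violence that holds for every strategy profile.

Section 2 recalls the evidence, Section 3 states the results, and Section 4 discusses policy and limitations. All proofs are in the supplementary material.

## 2 Empirical Motivation

We use no new data. CGPR study police records on 134 OCGs in 180 areas of Merseyside from 2015 to 2018. Both OCG presence and violence rise with an area's drug activity. Streaks, the spells during which a single OCG is recorded in an area, are longer in medium-revenue areas than at the top.

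These regularities raise two questions. Could far-sighted OCGs avoid the violence at the top? And does that violence show that they have failed to cooperate?

## 3 A General Theory of Property Rights among Patient OCGs

### 3.1 The model with $N$ OCGs and $N$ areas

There are $N\ge2$ OCGs and $N$ areas with revenues $u_1>\dots>u_N>0$. Each OCG has two Poisson clocks, and all clocks are independent. A ring of the first, at rate $\eta$, brings the OCG from its turf to the city. A ring of the second, at rate $1$, sends it back. A ring has no effect if the OCG is already at the destination.

On arrival, an OCG instantly tries distinct areas in an order of its choice. It pays $c>0$ for each occupied area that it tries, which is a *collision*. It occupies the first vacant area $m$ and earns $u_m$. Each OCG is in the city a fraction $\alpha=\eta/(1+\eta)$ of the time. At time $0$, independently, OCG $i$ is in area $i$ with probability $\alpha$ and in its turf otherwise. We call this the *standard start*.

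An OCG observes calendar time, its own clocks and position, and the results of its own tries. It has perfect recall and may randomize privately. There is *recognition* if, in addition, both parties to a collision observe it and each other's identity. All results hold with or without recognition, except Proposition 4(b).

An OCG's payoff is the lower limit of its expected earnings per unit time. *Equilibrium* means Nash equilibrium. An *outcome* of a strategy profile is a limit of expected time averages along a sequence of horizons. It specifies:

- the concentration $O_m$, the fraction of time that area $m$ is occupied;
- the violence $V_m$, the frequency of collisions in $m$, with $V=\sum_mV_m$;
- the frequency $H_m$ of entries into $m$ by an OCG other than the previous occupant, so that $R_m=1/H_m$ is the mean streak.

The total payoff is $W=\sum_mu_mO_m-cV$. An outcome is *efficient* if no outcome of any profile has a larger $W$, and *peaceful* if $V=0$. A profile has *permanent property rights* if, for a fixed one-to-one assignment, each OCG only ever tries its own area. This yields $W_0=\alpha\sum_mu_m$.

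Write $\bar u$ for the mean revenue, $\Delta=u_1-u_N$, $d_k=u_k-u_{k+1}$ and $d=\min_kd_k$. Our two inequality indices are

$$G=\binom N2^{-1}\sum_{m<j}(u_m-u_j),\qquad \Psi=\sum_{k=1}^{N-1}\frac{d_k}{N-k}.$$

**Concentration Levels.** A sole owner occupies its area a fraction $\alpha$ of the time. Any use beyond this level requires violence.

**Proposition 1.** *If $\eta>1$, every outcome of every strategy profile satisfies*

$$V_m\ge(\eta^2-1)(O_m-\alpha)\quad\text{for all }m.$$

*Permanent property rights are efficient if $\eta\ge\sqrt{1+\Delta/c}$, and inefficient if $\eta<\sqrt{1+\Delta/c}-1$.*

A raid on someone else's area succeeds about once in $\eta$ attempts. A success adds only about $1/\eta$ to the time that the area is used, because the previous user was about to return. An extra unit of use therefore costs about $\eta^2$ collisions.

**Equilibrium Analysis.** The private return to a raid is much larger, because a successful raider can keep the area for many trips.

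**Proposition 2.** *Fix the revenues and $c$.*

*(a) If $\bar u-u_N>c(N-1)/2$, then for every $\eta$, no equilibrium has permanent property rights.*

*(b) If $\Psi>c$, the same holds for all sufficiently large $\eta$.*

*(c) If $\Psi<c$, some equilibrium has permanent property rights for all sufficiently large $\eta$.*

The owner of the worst area pays about $c\eta$ to capture the best one. Only the $N-k$ OCGs holding worse areas can then push it out of the top $k$. It stays there for about $\eta/(N-k)$ trips even if they all try. Its gain is $\eta\Psi$, so $\eta$ cancels from the comparison.

Rotation removes the grievance of the worst-placed OCG. This leads to our main result.

**Proposition 3.** *There is a constant $K$, depending only on the revenues, such that for every $c>0$:*

*(a) if $\eta\ge\sqrt{G/c}+K$, there is a peaceful equilibrium in which each OCG earns $\alpha\bar u$;*

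*(b) if $\eta\le\sqrt{G/c}-K$, every equilibrium outcome has $V>0$.*

Call an OCG *greedy* if it always tries areas in the order $1,2,\dots,N$. A greedy OCG secures at least its share of the all-greedy outcome, whatever the others do. In that outcome, each pair of areas $m<j$ generates about one collision per unit time and extra revenue of about $(u_m-u_j)/\eta^2$. Peace must pay at least as much, which requires roughly $G/\eta^2\le c$. Conversely, greedy rivals hold a deviator close to this share, so the threat of greed enforces peace.

### 3.2 Violence and control when activity is frequent

We now fix $\theta>0$, set $c=\theta/\eta^2$, and let $\eta$ grow. This is the scale on which peace breaks down.

**Violence Levels.** Define

$$v^*(\theta)=\min\Big\{\sum_{m<j}\xi_{jm}\;:\;0\le\xi_{jm}\le1,\ \ \sum_{m<j}(1-\xi_{jm})(u_m-u_j-\theta)\le0\Big\}.$$

In words, pacify as many pairs of areas as possible, allowing fractions, while keeping their average revenue gap at most $\theta$. Then $v^*(\theta)$ counts the remaining pairs.

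**Proposition 4.** *Let $V_{\min}(\eta)$ be the infimum of $V$ over equilibrium outcomes.*

*(a) For every $\theta>0$, $\liminf_{\eta\to\infty}V_{\min}(\eta)\ge v^*(\theta)$.*

*(b) With recognition and $\theta>d$, $\lim_{\eta\to\infty}V_{\min}(\eta)=v^*(\theta)$.*

The function $v^*$ is nonincreasing. It equals $\binom N2$ for $\theta<d$ and vanishes exactly when $\theta\ge G$.

**Streak Length.** Let $a_m=\#\{j:u_m-u_j>\theta\}$ and $b_m=\#\{j:u_j-u_m>\theta\}$.

**Proposition 5.** *Let $\theta>d$ differ from every gap $u_m-u_j$. For all sufficiently large $\eta$, an efficient equilibrium exists, and every efficient outcome satisfies*

$$V_m=a_m+O(\eta^{-1}),\qquad O_m=\alpha+\frac{a_m-b_m}{\eta^2}+O(\eta^{-3}),\qquad \frac1{R_m}=\frac{a_m+b_m}{\eta}+O(\eta^{-2}).$$

In an efficient agreement, OCGs raid the areas that exceed their current one by more than $\theta$. If also $\Delta/2<\theta<\Delta$, the formulas split the city into three blocks, of which the middle one may be empty.

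| Revenue | Violence | Concentration | Mean streak |
|---|---|---|---|
| $u_m>u_N+\theta$ | tends to $a_m\ge1$ | above $\alpha$ | order $\eta$ |
| $u_1-\theta<u_m<u_N+\theta$ | tends to $0$ | $\alpha+O(\eta^{-3})$ | at least order $\eta^2$ |
| $u_m<u_1-\theta$ | tends to $0$ | below $\alpha$ | order $\eta$ |

This is the pattern that CGPR derive for three competing OCGs and match to Merseyside. Here it maximizes the OCGs' joint payoff.

## 4 Discussion

CGPR warn that reducing criminal activity can create violence. Proposition 3 shows that the warning survives unlimited patience: below the threshold, no truce is self-enforcing. The place of intervention also matters. Since $G$ is proportional to $\sum_m(N+1-2m)u_m$, a marginal cut in revenue lowers the leading term of the threshold if the area is above the median, and raises it if the area is below.

Proposition 5 carries a lesson for inference. Violence at the top together with stable control in the middle need not indicate a failure to cooperate. Moreover, if $G<c\eta^2<\Delta$ and $\eta$ is large with $c\eta^2$ fixed, peace is an equilibrium, but the OCGs earn more in a violent one. Efficiency here refers only to the OCGs' payoffs.

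Our analysis has limits. As in CGPR, there are as many areas as OCGs, and every trip ends in an occupation. We do not compute $K$ or control its growth with $N$. We leave open the boundary case $\Psi=c$ and the upper bound in Proposition 4 without recognition. The equilibria we construct remain optimal after every history, and they are $\varepsilon$-equilibria at all sufficiently small discount rates. We do not construct exact discounted equilibria.

## Supplementary Material

A *state* lists the OCGs' positions. The *rate* of a class of events is their expected number in $[0,t]$ divided by $t$. We omit terms that vanish as $t\to\infty$ with $\eta$ and $c$ fixed. These terms are uniform over strategies and initial states. Constants in $O(\cdot)$ depend only on the revenues, and on $\theta=c\eta^2$ when $\theta$ is held fixed.

### A. Titles and beliefs

For bookkeeping, give each OCG the *title* to one area. Initially, each OCG in the city holds the area it occupies, and the other titles are assigned arbitrarily. If the holder of $j$ ends a trip in $m\ne j$, we call this a *takeover* and swap the two titles. An area is then always occupied by its holder, unless that holder is in its turf, in which case it is vacant.

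The victim of a takeover is *displaced* until its next arrival, as is an OCG that starts in its turf. A takeover is *fresh* if its victim was not already displaced. Let $T_{jm}$ be the rate of takeovers of $m$ by the holder of $j$. Let $x_{jm}$ be the rate of collisions in $m$ caused by the holder of $j$, so that $V_m=\sum_jx_{jm}$.

The holder of $m$ arrives at rate $\eta(1-O_m)$, and exits from $m$ occur at rate $O_m$. Equating entries and exits gives

$$(1+\eta)(O_m-\alpha)=O_m-\eta(1-O_m)=\sum_j(T_{jm}-T_{mj}).\tag{1}$$

Consider an observer who knows the initial state, all private randomization, all arrivals, all tries and their results, and each OCG's clocks up to that OCG's latest arrival.

**Lemma 1.** *Condition on the observer's information at any stage of a trip. The non-displaced OCGs other than the arriving one are in their turfs independently, each with odds*

$$\omega(\tau)=\int_0^\tau e^{-(\eta-1)s}\,ds.$$

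*Here $\tau$ is the time since that OCG was last seen in the city: at its arrival, in a collision, or at time $0$.*

*Proof.* The observer can predict each try, so the choice of tries reveals nothing. About such an OCG's clocks since its latest arrival, the observer knows only that it was in the city $\tau$ ago and has not arrived since. These are separate conditions on independent clocks. The OCG stays throughout with probability $e^{-\tau}$. It leaves and does not return with probability $\int_0^\tau e^{-(\tau-s)}e^{-\eta s}ds$. The ratio is $\omega(\tau)$. ∎

Hence, within any class of tries that the observer can identify in advance,

$$\mathbb E[\text{number of fresh takeovers}]=\mathbb E\sum_{\text{collisions}}\omega(\tau).\tag{2}$$

For $\eta>1$, give each arrival the weight $\zeta=e^{-(\eta-1)\sigma}$, where $\sigma$ is the time since the previous arrival of any OCG, or since $0$. Consider an area not yet tried on this trip and held by another, non-displaced OCG. Since $\tau\ge\sigma$,

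$$\frac{1-\zeta}{\eta-1}\le\omega(\tau)\le\frac1{\eta-1},\qquad \frac{1-\zeta}{\eta}\le\Pr(\text{the area is vacant})\le\frac1\eta.\tag{3}$$

**Proof of Proposition 1.** After time $0$, the title to $m$ passes to a displaced OCG only when the holder of $m$ makes a takeover. Each non-fresh takeover of $m$ removes the title from a displaced OCG. So non-fresh takeovers of $m$ have rate at most $\sum_jT_{mj}$. By (1),

$$(1+\eta)(O_m-\alpha)\le\text{rate of fresh takeovers of }m.\tag{4}$$

By (2) and (3), the right side is at most $V_m/(\eta-1)$, which proves the inequality. Since $\sum_mO_m=N\alpha$,

$$W-W_0=\sum_m(u_m-u_N)(O_m-\alpha)-cV\le\Big(\frac{\Delta}{\eta^2-1}-c\Big)V.$$

This proves the efficiency claim.

For the last claim, let OCGs $1$ and $N$ both try area $1$ and then area $N$, while the others keep their areas. Both areas are occupied with stationary probability $\alpha^2$. By flow balance, only area $N$ of the two is occupied with probability $\alpha^2/(1+\eta)$. Thus $V=O_N=\alpha^2(2-\alpha)$ and $O_1-\alpha=\alpha(1-\alpha)^2$. It follows that $W>W_0$ exactly when $\Delta/c>(1+\eta)^2-1$. ∎

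We also need that, for every $\eta>0$,

$$V=0\ \Longrightarrow\ W=W_0.\tag{5}$$

By (2), fresh takeovers with $\tau\le L$ have rate at most $\omega(L)V=0$. Those with $\tau>L$ require a victim with no arrival in the last $L$ time units, so their rate vanishes as $L\to\infty$. By (4), $O_m\le\alpha$ for all $m$, and therefore $O_m=\alpha$.

Call an arrival *open* if another OCG is in its turf, and *irregular* if another OCG is displaced.

**Lemma 2.** *Let $\eta\ge2$. Parts (a) and (b) hold for every profile.*

*(a) Open arrivals, arrivals of displaced OCGs, and the total weight $\zeta$ have rate $O(\eta^{-1})$. Irregular arrivals and takeovers by displaced OCGs have rate $O(\eta^{-2})$.*

*(b) We have $0\le x_{jm}\le1+O(\eta^{-1})$, and*

$$O_m=\alpha+\eta^{-2}\sum_j(x_{jm}-x_{mj})+O(\eta^{-3}),\qquad H_m=\eta^{-1}\sum_j(x_{jm}+x_{mj})+O(\eta^{-2}),$$

$$\eta^2(W-W_0)=\sum_{j\ne m}x_{jm}(u_m-u_j-\theta)+O(\eta^{-1}).\tag{6}$$

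*(c) Given $\xi_{jm}\in[0,1]$ for $m<j$, some profile has $x_{jm}=\xi_{jm}+O(\eta^{-1})$ for $m<j$ and $x_{jm}=O(\eta^{-1})$ for $m>j$. The all-greedy profile does so with $\xi\equiv1$.*

*Proof.* (a) Arrival times do not depend on strategies, and the initial state affects only boundary terms. We may therefore take them stationary. Each OCG arrives at rate $\alpha<1$ and is in its turf with probability $1/(1+\eta)$. So open arrivals have rate at most $N^2/\eta$. This also bounds takeovers, and hence arrivals of displaced OCGs.

At time $r$ after its own arrival, an OCG arrives with intensity $\alpha(1-e^{-(1+\eta)r})<1$. Pairs of arrivals at any given lag therefore have intensity at most $N^2$, and the weight has rate at most $N^2/(\eta-1)$. At an irregular arrival, apart from boundary terms, some OCG has remained in its turf since an earlier arrival of another. Such arrivals have rate at most $N^3\int_0^\infty e^{-\eta r}(1+\eta)^{-1}dr\le N^3/\eta^2$.

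Non-fresh takeovers occur only at irregular arrivals. Displaced OCGs cause collisions at rate $O(\eta^{-1})$, so their fresh takeovers have rate $O(\eta^{-2})$ by (2) and (3).

(b) By (1) and (a), the holder of $j$ arrives at rate $1+O(\eta^{-1})$, which bounds $x_{jm}$. By (2), (3) and (a), $T_{jm}=x_{jm}/\eta+O(\eta^{-2})$. Substituting in (1) gives the formula for $O_m$, and then (6).

Count the changes in the title to $m$ after one entry into $m$, up to and including the next. With no change the occupant is the same, and with one change it is different. Every change after the first is a non-fresh takeover or a takeover by a displaced OCG. Hence $H_m=\sum_j(T_{jm}+T_{mj})+O(\eta^{-2})$.

(c) An OCG whose last area was $j$ selects each $m<j$ with probability $\xi_{jm}$. It tries the selected areas, then $j$, then the rest. Outside arrivals of rate $O(\eta^{-1})$, its last area is both its title and the only vacant area. It then collides in exactly the selected areas. Likewise, a greedy holder of $j$ collides in exactly $1,\dots,j-1$ at every arrival that is not open. ∎

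### B. Greedy exploration

Let $g$ be each OCG's payoff when all are greedy. Call $p$ a *punishment level* if, against greedy rivals, no strategy earns more than $pt+o(t)$ in expectation over $[0,t]$, uniformly over strategies and initial states.

**Lemma 3.** *(a) A greedy OCG earns at least $g$ against any rivals. Thus every OCG earns at least $g$ in equilibrium.*

*(b) If $\eta\ge2$ and $cN\eta\le d$, there is a punishment level $p=g+O(c/\eta)$.*

*Proof.* Fix an OCG $i$ and $k<N$. Call areas $1,\dots,k$ the top, and the others the bottom. Let $X=(s,y,n)$, where $s\in\{\text{turf},\text{top},\text{bottom}\}$ is the position of $i$, $n$ is the number of rivals in the city, and $y$ is the number of rivals in the top.

When all are greedy, an arrival enters the top unless it is full. Then $X$ is a finite Markov chain that can reach the empty city from every state. Let $\rho_k$ be the rate at which $i$ enters the top, and set

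$$h(X)=\lim_{t\to\infty}\big(\mathbb E_X[\text{entries of }i\text{ into the top in }[0,t]]-\rho_kt\big).$$

Write $X\succeq X'$ if $n=n'$, $y\le y'$, and either $s=s'$ or $(s,s')=(\text{top},\text{bottom})$. Couple two copies of the chain by giving $i$ the same clocks and the rivals the same arrival times. For departures, number the rivals in the city with those in the top first, and remove the same number in both copies.

Departures preserve $\succeq$. A rival's arrival preserves it too: if $y=y'$ and the top has room in $X$, it has room in $X'$. When $i$ arrives and enters the top in $X'$, it also does so in $X$. Therefore $X\succeq X'$ implies $h(X)\ge h(X')$.

Under all-greedy play, the number of entries of $i$ into the top, plus $h(X_t)-\rho_kt$, is a martingale. Under any other profile, the transitions differ only through *passes*, in which an arrival goes to the bottom although the top has room. A rival's pass weakly raises $h$. A pass by $i$ loses one entry and weakly lowers $h$. Since $h$ is bounded, we obtain two conclusions:

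- a greedy $i$ enters the top at rate at least $\rho_k$;
- against greedy rivals, $i$ enters the top at rate at most $\rho_k-\mu_k$, where $\mu_k$ is the rate of its passes.

A greedy trip that ends in area $e$ pays

$$u_e-c(e-1)=u_N-c(N-1)+\sum_{k=e}^{N-1}(d_k+c).$$

Summing the first conclusion over $k$ proves (a).

For (b), call an area *skipped* if it is better than the area where the trip ends and was not tried. Let $S$ be the rate of areas skipped by $i$. Let $\mu\le\sum_k\mu_k$ be the rate of its trips that leave a better area vacant. By the second conclusion, its payoff is at most $g-d\mu+cS$.

Given the observer's information at the end of the trip, each skipped area is vacant with probability at least $(1-\zeta)/\eta$. This follows from (3), unless the area is known to be vacant. Lemma 2(a) now gives $S\le N\eta\mu+O(\eta^{-1})$. If $cN\eta\le d$, the payoff is at most $g+O(c/\eta)$. ∎

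### C. Enforcement without communication

In this section, $C$ denotes constants that may depend on the parameters of the game and on the target outcome, but not on $\delta$ or on any length of time. From any state, expected collisions and expected absolute earnings over an interval are at most $C$ times its length.

In a *reset* of length $\ell$, each OCG $j$ tries area $j$ first and the others in a fixed order. At the end, it discards everything it has observed except its own position. Resets to other assignments are defined by relabeling.

**Lemma 4.** *For each $\delta>0$, there is $\ell$ such that the following hold from every initial state.*

*(a) If all follow the reset, the state at time $\ell$ is within $\delta$ of the standard start in total variation.*

*(b) Suppose that all but $i$ follow the reset. For every strategy of $i$, there is another that, from the standard start, yields the same expected earnings and collisions on $[\ell,\ell+t]$ up to $C\delta t$.*

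*Proof.* (a) Once all OCGs have been in their turfs simultaneously, each occupies only its own area. From then on, the process agrees with the one run from the standard start on the same clocks, provided every OCG has had a ring. This happens by time $\ell$ with probability tending to one.

(b) Let $t^*$ be the end of the first interval of length $\ell_0$ that begins with a ring of $i$'s departure clock and contains no ring of its arrival clock. During this interval, $i$ is in its turf and learns nothing about its rivals. Apply the argument for (a) to the rivals alone. For large $\ell_0$, their positions at $t^*$ are within $\delta$ of their standard law, conditionally on everything $i$ has seen. Choose $\ell$ so that $\Pr(t^*>\ell)\le\delta$.

From the standard start, let $i$ follow the reset until $t^*$. The rivals' positions then have exactly their standard law, independently of $i$'s clocks. Let $i$ draw a fictitious record of its past from the original conditional law given its clocks, and continue with the original strategy. The rivals use no memory before $\ell$, so the two plays can be coupled from $t^*$ on, except with probability $2\delta$. ∎

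A *block* is a profile on an interval of length $L$ in which each OCG uses only its own position and its observations within the interval. It comes with real statistics $Y_{ij}$, for $i\ne j$, that $j$ can compute. These are bounded in absolute value by a constant times one plus the number of clock rings. Let $\Pi_i$ denote $i$'s earnings in the block.

**Lemma 5.** *Let $p\le\min_iw_i$ be a punishment level. Suppose that for each $\delta>0$ there is a block such that, from every initial state:*

*(i) if all comply, $\mathbb E\Pi_i$ is within $\delta L$ of $w_iL$, expected collisions are within $\delta L$ of $vL$, and $\mathbb EY_{ij}\le\delta L$;*

*(ii) whatever $i$ does while the others comply, $\mathbb E[\Pi_i-\sum_{j\ne i}Y_{ij}]\le(w_i+\delta)L$.*

*Then some equilibrium has payoffs $(w_i)$ and violence $v$.*

*Proof.* Fix $\delta$ and its block. An *episode* consists of $n$ blocks followed by a *roll call* of length $\ell'$. An *era* consists of $q$ episodes. Every OCG starts each era *calm*. Once *alarmed*, it stays so until the era ends. The rules are as follows.

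- During the blocks, calm OCGs comply and alarmed ones are greedy.
- After the $n$ blocks, $j$ becomes alarmed if, for some $i$, the sum of its statistics $Y_{ij}$ exceeds $2\delta nL$.
- An OCG that is alarmed at the start of the roll call tries areas in uniformly random order during it.
- Any other OCG $j$ tries area $j$ first. It becomes alarmed if it finds that area occupied in the second half of the roll call.

We choose $q$, then $\ell'$, then $n$ sufficiently large.

*Compliance.* By (i) and Chebyshev's inequality for martingale differences, the probability of an alarm after the blocks vanishes as $n\to\infty$. If all are calm, the roll call raises no alarm provided all OCGs are simultaneously in their turfs at some time in its first half. So the era passes without alarm with probability at least $1-\delta$. Average payoffs and violence are then within $C\delta$ of their targets.

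*Contagion.* Let $i$ deviate, and suppose that one rival is alarmed at the start of a roll call while rival $j$ is calm. In each unit of time, the following has probability bounded below, whatever $i$ does: everyone returns to its turf, the alarmed rival arrives and tries area $j$ first, and $j$ arrives next. For large $\ell'$, all rivals are therefore alarmed by the end of the roll call with probability at least $1/2$.

*Deviations.* The blocks of an episode fall into one of three cases.

1. All rivals are calm. By (ii), $i$ expects at most $(w_i+\delta)nL$ plus the sum of the statistics $Y_{ij}$. This sum is at most $2N\delta nL$ unless a rival becomes alarmed, which happens in at most one such episode per era. By second moments, the largest absolute sum among $q$ episodes has expectation at most $C'nL\sqrt q$, where $C'$ depends on the block but not on $n$ or $q$.
2. Some but not all rivals are alarmed. The expected number of these episodes per era is at most two.
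3. All rivals are alarmed. For large $n$, $i$ expects at most $(p+\delta)nL$.

Including the roll calls, $i$'s average over the era is at most

$$w_i+C\delta+C'/\sqrt q+C/q+C\ell'/(nL).$$

Our choices make the last three terms at most $\delta$ each. All bounds hold from every initial state.

Finally, play eras with $\delta=1,1/2,1/3,\dots$, repeating each kind until one era of the next kind lasts at most $\delta$ times the elapsed time. Averages converge to the targets, and no deviation earns more than $w_it+o(t)$, uniformly. Since each era starts afresh, the same holds after every history. Discounted averages are mixtures of finite-horizon averages, which gives the $\varepsilon$-equilibrium property stated in Section 4. ∎

Let $\mathcal F$ be the set of limit points of the average pairs $(V,W)$ from the standard start, where the profile may vary with the horizon. It is compact and contains every outcome, including $(0,W_0)$. It is convex by Lemma 4(a), since long finite-horizon profiles can be alternated with resets between them.

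**Lemma 6.** *Let $p$ be a punishment level.*

*(a) If $p\le\alpha\bar u$, some peaceful equilibrium pays each OCG $\alpha\bar u$. If $p\le\alpha u_N$, some equilibrium has permanent property rights.*

*(b) Let $(v,Nw)$ maximize $W-\lambda V$ over $\mathcal F$, with $\lambda\ge0$ and $w\ge p$. If $\lambda=0$ or there is recognition, some equilibrium has violence $v$ and pays each OCG $w$.*

*Proof.* (a) Divide the block into $N$ equal parts and rotate the assignment of areas cyclically across them. Each OCG tries its assigned area first. Let $Y_{ij}$ be $2u_1/\alpha$ times the number of collisions caused by $j$. Under compliance, collisions in a part cease once all OCGs have been in their turfs simultaneously. So (i) holds for large $L$, with $w_i=\alpha\bar u$ and $v=0$.

Suppose that $i$ occupies the area assigned to $j$. With probability at least $\alpha/2$, $j$ next arrives before $i$ leaves. It then collides with $i$, unless the part has ended, which affects at most one stay per part. Each such stay gains $i$ at most $u_1$. Hence $i$'s expected gain is at most $\mathbb E\sum_jY_{ij}+C$, and (ii) holds for large $L$.

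For permanent rights, omit the rotation and take $w_i=\alpha u_i$. From the standard start, compliance then produces no collision and no alarm.

(b) Take a profile on a long horizon whose averages are within $\delta$ of $(v,Nw)$. The block runs it $N$ times with roles rotated cyclically, each run preceded by the corresponding reset.

Let $Z_{ij}$ count the collisions caused by $j$, plus those caused by $i$ against $j$. Then $\sum_{j\ne i}Z_{ij}$ counts all collisions. Let $\bar Z_{ij}$ be its expectation over the $N$ runs when each begins from its standard start, and set

$$Y_{ij}=wL-\Pi_j+\lambda(Z_{ij}-\bar Z_{ij}).$$

OCG $j$ can compute this under either assumption. Lemma 4(a) gives (i) with $C\delta$ in place of $\delta$. Moreover,

$$\Pi_i-\sum_{j\ne i}Y_{ij}=\Big(\sum_j\Pi_j-\lambda\sum_{j\ne i}Z_{ij}\Big)-(N-1)wL+\lambda\sum_{j\ne i}\bar Z_{ij}.$$

By Lemma 4(b) and the definition of $\mathcal F$, the bracket has expectation at most $(Nw-\lambda v+C\delta)L$, provided the runs are long enough. The last term is at most $(\lambda v+C\delta)L$. This gives (ii) with $C\delta$, and Lemma 5 applies. ∎

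### D. Proofs of the equilibrium results

**Proof of Proposition 2.** (a) Under all-greedy play, $Ng=\sum_m(u_m-c(m-1))O_m$. The weights decrease in $m$, and a greedy OCG only takes over areas better than its title. So (1) gives $g\ge\alpha(\bar u-c(N-1)/2)>\alpha u_N$. By Lemma 3(a), the owner of area $N$ would deviate.

For (b) and (c), fix an OCG $i$. For $k<N$, let $z_k$ be the rate at which it arrives holding a title in $\{1,\dots,k\}$. Its title enters and leaves this set at the same rate.

(b) If its last area was $N$, let $i$ try area $1$, then $N$, then the rest. Otherwise, let it try its last area first. The rivals play arbitrary strategies. Put $y=\alpha-z_{N-1}$. By Lemma 2(a) and $c<\Psi$, $i$ earns

$$\alpha u_N+\sum_kd_kz_k-cy+O(\eta^{-1}).$$

By (3) and Lemma 2(a), its title moves from $N$ to $1$ at rate at least $y/\eta-O(\eta^{-2})$.

Its title can leave $\{1,\dots,k\}$ in two ways. The first is a takeover by $i$ when displaced, which has rate $O(\eta^{-2})$. The second requires the holder of some $j>k$ to arrive while $i$ is in its turf with a title at most $k$. In such states both OCGs arrive with intensity $\eta$. This event therefore has the same rate as arrivals of $i$ with a title at most $k$ while area $j$ is vacant. By (3) and Lemma 2(a), that rate is at most $z_k/\eta+O(\eta^{-2})$.

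Hence $(N-k)z_k\ge y-O(\eta^{-1})$. It follows that $\sum_kd_kz_k\ge\Psi y-O(\eta^{-1})$ and $z_{N-1}\ge\frac12-O(\eta^{-1})$. So $i$ earns at least

$$\alpha u_N+(1-c/\Psi)\,d/2-O(\eta^{-1}),$$

which exceeds $\alpha u_N$ for large $\eta$.

(c) By Lemma 6(a), it suffices to show that $\alpha u_N$ is a punishment level. Let the rivals be greedy. Then $i$'s title improves only through its own takeovers.

Call a trip of $i$ *plain* if it consists of one successful try at area $N$. Call it *active* unless both it and the previous trip are plain. Let $A$ be the rate of active trips, $D$ the rate of collisions caused by $i$, and $B_k$ the rate of its trips ending in $\{1,\dots,k\}$. Then $A\le2(D+B_{N-1})$ and $D\le NA$.

*Step 1: errors are proportional to $A$.* Condition on the entire history through an active trip at time $t_0$, and let $t_0+\tau$ be the time of the next active trip. If the trip at $t_0$ is not plain, this is $i$'s next arrival. If it is plain, $i$ holds area $N$, which no rival then tries. So $i$ learns nothing about its rivals until it chooses to start a trip elsewhere, and that is the next active trip.

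In both cases, $\tau$ is independent of the rivals' future clocks. It is also at least the length of $i$'s current stay, so $\mathbb Ee^{-a\tau}\le1/(1+a)$ for $a>0$. If there is no next active trip, it contributes nothing to the counts below.

Let $I$ indicate that the trip at $t_0$ is open. The rivals are in their turfs at $t_0+r$ independently, each with probability at most $\pi(r)=\eta^{-1}+Ie^{-\eta r}$. So the next active trip is open with probability $O(\eta^{-1})$, and open active trips have rate $O(A/\eta)$.

For that trip to be irregular, some rival must have remained in its turf either since $t_0$ or since a later arrival of another rival. This has probability at most

$$NI\,\mathbb Ee^{-\eta\tau}+N^2\,\mathbb E\int_0^\tau\eta\,\pi(r)^2e^{-\eta(\tau-r)}dr=O(\eta^{-2}+I\eta^{-1}).$$

Here we used $\eta\pi(r)^2\le\eta^{-1}+2\eta Ie^{-\eta r}$ and $xe^{-x}\le e^{-x/2}$. So irregular active trips have rate $O(A/\eta^2)$.

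If the trip at $t_0$ is not plain, the next trip has expected weight $\zeta$ at most

$$\mathbb Ee^{-(\eta-1)\tau}+N\,\mathbb E\int_0^\tau\eta\,\pi(r)e^{-(\eta-1)(\tau-r)}dr=O(\eta^{-1}).$$

So the total weight of trips that follow a non-plain trip has rate $O(A/\eta)$.

*Step 2: flow balance.* All takeovers by $i$ occur on active trips. By (2), (3) and Step 1, their rate $U$ satisfies $U\le D/\eta+O(A/\eta^2)$.

Consider the states in which $i$ is in its turf with a title at most $k$, exactly one rival is in its turf, and that rival's title exceeds $k$. If the rival arrives, it pushes $i$'s title out of $\{1,\dots,k\}$. From these states, the rival arrives as often as $i$ does.

Every arrival of $i$ with a title at most $k$, except possibly its first, follows a non-plain trip. If such an arrival is not irregular, Lemma 1 and (3) show that it comes from one of these states with probability at least $(N-k)(1-\zeta)(1-N/\eta)/\eta$. By Step 1,

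$$(N-k)z_k/\eta-O(A/\eta^2)\le U.$$

Therefore $B_k\le z_k+U\le D/(N-k)+O(A/\eta)$. Taking $k=N-1$ gives $A\le4D+O(A/\eta)$, so $A\le5D$ for large $\eta$. Thus $i$ earns

$$\alpha u_N+\sum_kd_kB_k-cD\le\alpha u_N+\big(\Psi-c+O(\eta^{-1})\big)D\le\alpha u_N.\qquad∎$$

**Proof of Proposition 3.** By Lemma 2, uniformly in $\eta\ge2$ and $\theta=c\eta^2\le G+1$,

$$\eta^2(Ng-W_0)=\binom N2(G-\theta)+O(\eta^{-1}).\tag{7}$$

(a) Consider first the cost $c_1=(G+C_1/\eta)/\eta^2$. Choose $C_1$ and then $\eta_0$ large, depending only on the revenues. For $\eta\ge\eta_0$, we have $c_1\eta^2\le G+1$ and $c_1N\eta\le d$. Then (7) and Lemma 3(b) show that $W_0/N=\alpha\bar u$ is a punishment level.

Raising $c$ cannot raise any strategy's payoff against greedy rivals. So $\alpha\bar u$ remains a punishment level for all $c\ge c_1$. If $\eta\ge\sqrt{G/c}+K$, then

$$c\eta^2\ge G(1-K/\eta)^{-2}\ge G+2GK/\eta.$$

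For $K\ge\max\{\eta_0,C_1/(2G)\}$, Lemma 6(a) applies.

(b) By Lemma 3(a) and (5), it suffices to show that $Ng>W_0$. The hypothesis gives $c\le G/(\eta+K)^2$, and hence $G-\theta\ge GK/(\eta+K)$. Since $K\eta/(\eta+K)\ge\frac12\min\{K,\eta\}$, the right side of (7) is positive whenever $\eta$ and $K$ are both at least some $\eta_1\ge2$ that depends only on the revenues.

Now let $\eta<\eta_1$. Under all-greedy play, every takeover moves to a better area. The holder of $N$ takes area $1$ whenever it arrives in an empty city, which happens at rate $\eta(1+\eta)^{-N}$. Also, $V\le N^2\eta$ and $c\le G/K^2$. By (1),

$$Ng-W_0\ge\eta\big[\Delta(1+\eta_1)^{-N-1}-N^2G/K^2\big].$$

This is positive for large $K$. ∎

**Proof of Proposition 4.** (a) Every equilibrium outcome has $W\ge Ng$. In (6), the terms with $m>j$ are nonpositive. Comparing with the all-greedy profile gives

$$\sum_{m<j}(1-x_{jm})(u_m-u_j-\theta)\le O(\eta^{-1}).$$

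Every limit point of $(x_{jm})_{m<j}$ is therefore feasible in the definition of $v^*(\theta)$. Since $V\ge\sum_{m<j}x_{jm}$, the claim follows.

(b) Fix $\delta\in(0,1)$. Mix a minimizer for $v^*(\theta)$, with weight $1-\delta$, and the vector $\mathbf 1\{u_m-u_j>\theta\}$, with weight $\delta$. By Lemma 2, some $(V',W')\in\mathcal F$ satisfies

$$V'\le v^*(\theta)+N^2\delta+O(\eta^{-1}),\qquad \eta^2(W'-Ng)\ge\delta(\theta-d)-O(\eta^{-1}).$$

For large $\eta$, Lemma 3(b) gives a punishment level $p=g+O(\eta^{-3})$, so $W'>Np$.

The function $\varphi(x)=\max\{W:(V,W)\in\mathcal F,\ V\le x\}$ is concave and nondecreasing on $[0,\infty)$. It has a supergradient $\lambda\ge0$ at $x=V'+\delta$. Let $(v,Nw)$ attain $\varphi(x)$. Every $(V,W)\in\mathcal F$ satisfies

$$W\le Nw+\lambda(V-x)\le Nw+\lambda(V-v).$$

So $(v,Nw)$ maximizes $W-\lambda V$, and $w>p$. Lemma 6(b) gives an equilibrium with violence $v\le V'+\delta$. Let $\eta\to\infty$ and then $\delta\to0$. ∎

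**Proof of Proposition 5.** Apply Lemma 2(c) with $\xi_{jm}=\mathbf 1\{u_m-u_j>\theta\}$. The resulting outcome has

$$\eta^2(W-W_0)=\sum_{m<j}(u_m-u_j-\theta)^++O(\eta^{-1}).\tag{8}$$

In particular, $\eta^2(W-Ng)\ge\theta-d-O(\eta^{-1})$. For large $\eta$, the maximum of $W$ over $\mathcal F$ therefore exceeds $Np$, with $p$ from Lemma 3(b). Lemma 6(b) with $\lambda=0$ gives an efficient equilibrium.

Any efficient outcome does at least as well as (8). No coefficient in (6) is zero, and $0\le x_{jm}\le1+O(\eta^{-1})$. Hence $x_{jm}=\mathbf 1\{u_m-u_j>\theta\}+O(\eta^{-1})$ for all $j\ne m$. Lemma 2(b) and $V_m=\sum_jx_{jm}$ give the three formulas. ∎
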